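# Beyond $N$-Consistency: Locating the Pole of a Non-Gaussian Seasonally Persistent Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral pole of a seasonally persistent process can be estimated from $N$ observations with an error of order $1/N$. We show that whether this order can be improved depends on the law of the innovations. The setting is a stationary Gegenbauer ARMA process of known orders, driven by independent and identically distributed innovations with four moments and a non-singular law. When that law is known, an error of $o_p(1/N)$ is attainable if and only if its Fisher information for location is infinite. For every innovation density that is bounded below on some interval and has a Hölder Hellinger modulus, we determine the optimal rate up to logarithmic factors in the sample size. With uniform or exponential innovations it lies between $N^{-3/2}(\log N)^{1/2}$ and $N^{-3/2}(\log N)^{3}$. The exponent is thus that of a deterministic sinusoid, but a logarithmic loss is unavoidable. Gamma innovations give arbitrarily high powers of $N$, and an atom in the known innovation law gives an error below $\exp(-cN^{1/3})$. The polynomial rates persist when the law is unknown within a class of small metric entropy. The estimators maximize a residual likelihood in which the unobserved past is a demodulated nuisance parameter. They are theoretical constructions and are not computationally practical.

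## 1 Introduction

In this paper we study how accurately the frequency of a persistent stochastic cycle can be determined from $N$ observations. For stationary Gegenbauer models the established rate is $1/N$, the spacing of the Fourier frequencies (Giraitis, Hidalgo and Robinson, 2001). McCoy, Olhede and Stephens (2007) account for this rate by the number of periods in the record, and set it against the rate $N^{-3/2}$ available for a deterministic sinusoid. They work with Gaussian series, and remark that their analysis carries over whenever the Fourier coefficients are asymptotically normal. This leaves open whether $1/N$ is a limitation of the process or only of second-order methods.

The answer depends on the innovations. Take two stationary Gegenbauer processes with the same spectrum, one driven by Gaussian and the other by uniform noise. In the first, the order $1/N$ cannot be improved. In the second, the pole can be located to within $N^{-3/2}(\log N)^3$. Our main results give the rate for a general innovation density, up to logarithms, and identify exactly when $1/N$ is optimal.

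### 1.1 Seasonally Persistent Processes

Let $\xi$ be the pole, $\theta=2\pi\xi$, and $\delta$ the persistence parameter. With $\gamma=(\theta,\delta,\beta)$, put
$$
\alpha(z;\gamma)=(1-2z\cos\theta+z^2)^{\delta}\,\Phi(z;\beta)=\sum_{k\ge0}\alpha_kz^k,\qquad \frac1{\alpha(z;\gamma)}=\sum_{k\ge0}\psi_kz^k .
$$
We observe $X_1,\dots,X_N$ from the stationary process
$$
X_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k},\qquad\text{so that}\qquad \sum_{k\ge0}\alpha_kX_{t-k}=\varepsilon_t .
$$
This is the GARMA model of Gray, Zhang and Woodward (1989). The following is assumed throughout.

**(M)** We have $\xi,\delta\in(0,1/2)$. The function $\Phi$ is a ratio of real polynomials of known exact degrees, with coefficient vector $\beta$. The polynomials equal one at the origin, have no common zero, and have no zero in the closed unit disc. The parameter $\gamma$ is interior to a known compact set of such values. The $\varepsilon_t$ are independent with common law $\mu$, which has mean zero, a finite fourth moment and a non-zero absolutely continuous component.

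The spectrum depends on $\mu$ only through its variance. We do not assume that the process starts from zero, and no value before $X_1$ is observed.

### 1.2 Estimation for Seasonally Persistent Processes

Write
$$
|\gamma'-\gamma|_N=\max\{N|\theta'-\theta|,\ \sqrt N|\delta'-\delta|,\ \sqrt N|\beta'-\beta|_\infty\}.
$$
Giraitis, Hidalgo and Robinson (2001, Theorem 3.1) consider the Whittle estimator $\tilde\gamma$ whose pole is restricted to the Fourier frequencies. For linear processes with four moments, under regularity conditions that cover the GARMA model, they show that
$$
|\tilde\gamma-\gamma|_N=O_p(1). \tag{1}
$$
We use $\tilde\gamma$ as a pilot. Only (1) is needed, and only for the upper bounds.

### 1.3 The Innovation Law and its Hellinger Modulus

For densities $g,g'$ let $H^2(g,g')=1-\int\sqrt{gg'}$, and define
$$
h_g(u)=H\{g,g(\cdot-u)\},\qquad \bar h_g(r)=\sup_{|u|\le r}h_g(u),\qquad \omega_g(t)=\sup\{r\ge0:\bar h_g(r)^2\le t\}.
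$$
The function $h_g$ is even and subadditive, so
$$
h_g(u)\le \bar h_g(r)\,(1+|u|/r)\qquad(r>0). \tag{2}
$$
The subscript is dropped when $g$ is the density of $\mu$. Some results use the following condition.

**(D)** The law $\mu$ has a density $f$ that is bounded away from zero on some interval, and $h(u)^2\le C|u|^a$ for some $a>0$.

Rates will be expressed through
$$
R(n)=n^{-1/2}\,\omega(1/n),\qquad \Lambda(n)=\log\Big\{2+\frac1{nR(n)}\Big\}.
$$
Informally, changing the pole by $\Delta$ moves a typical residual by $\Delta\sqrt N$, and $N$ residuals reveal a shift of size $\omega(1/N)$. This suggests the rate $R(N)$. The quantity $\Lambda(N)$ is the logarithm of the gain over the Fourier spacing.

The Fisher information is $J(\mu)=\int f'^2/f$ if $\mu$ has an absolutely continuous density $f$, and $J(\mu)=\infty$ otherwise.

### 1.4 Contributions of the Paper

All statements are under (M).

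1. We construct a residual likelihood that accounts for the unobserved past to any prescribed accuracy, and bound the error of its maximizer (Theorem 1).
2. Under (D), the error $R\{N/(C\log^2N)\}$ is attainable. The law $\mu$ may be known, or unknown within a class of Hellinger entropy $O(\log^2N)$ (Theorem 2).
3. Under (D), no estimator has error of smaller order than $R(CN)\Lambda(CN)^{1/2}$ on a set of poles of positive measure, even if everything but the pole is known (Theorem 3).
4. For known $\mu$, the rate $1/N$ can be improved if and only if $J(\mu)=\infty$ (Theorem 4).
5. If $\mu$ is known and has an atom, the error can be made smaller than $\exp(-cN^{1/3})$ (Theorem 5).

### 1.5 Connections with Recent Work

The estimators of Chung (1996), Giraitis, Hidalgo and Robinson (2001), Hidalgo and Soulier (2004) and Hidalgo (2005) are built from sums of squares or periodograms. None is claimed to converge faster than $1/N$. Beaumont and Smallwood (2019) review the likelihood-based methods. The rate $N^{-3/2}$ for a hidden frequency is classical (Hannan, 1973). We take from McCoy, Olhede and Stephens (2007) the idea of demodulating at each candidate pole, but use none of their asymptotic results.

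Non-Gaussian likelihoods for long memory have been studied under finite Fisher information, with the singularity at a known frequency (Hallin et al., 1999; Robinson, 2005). Faster rates from irregular densities are known for independent data (Ibragimov and Has'minskii, 1981) and for finite autoregressions (Davis and McCormick, 1989). The role of the Hellinger modulus goes back to Le Cam (1973). Recent adaptive results for location and regression include Wang and Gao (2026) and Compton and Schramm (2026).

In those irregular models the errors can be computed once the parameter is given. Here they cannot. The unobserved past adds to each residual a term of order $N^{-1/2}$, far larger than the shifts to be detected. We show that this term can be removed at a logarithmic cost, and that some such cost must be paid.

Several tools are borrowed:

- the likelihood bound over a finite sieve (Barron and Cover, 1991);
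- the block small-ball argument (Simchowitz et al., 2018);
- the smoothing of a density by Gaussian noise (Stone, 1975);
- the extraction of a smooth component from a law (Bally and Caramellino, 2016);
- the sequential Hellinger bound for total variation (Jacod and Shiryaev, 2003, Chapter V).

## 2 Distributional Results for the Residuals

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\mu$ and $\gamma$, locally uniformly in $\theta$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm. The lemmas are proved in Appendix A.1.

### 2.1 The Demodulated Filter

**Lemma 1.** *There is $\rho>0$ such that, for $k\ge1$,*
$$
\alpha_k=\operatorname{Re}\{e^{ik\theta}G_+(k)\}+r_k^+,\qquad \psi_k=\operatorname{Re}\{e^{ik\theta}G_-(k)\}+r_k^-,
$$
*where*
$$
G_\pm(z)=G_\pm(z,\theta)=\int_0^\rho e^{-zy}y^{\pm\delta}W_\pm(y,\theta)\,dy .
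$$
*Here $W_\pm$ is smooth, $W_\pm(0,\theta)\ne0$, and $|r_k^\pm|+|\partial_\theta r_k^\pm|\le Ce^{-\rho k}$. In particular,*
$$
|\partial_\theta^{\,l}\partial_z^{\,j}G_\pm(z)|\le C(\operatorname{Re}z)^{-1\mp\delta-j}\qquad (l,j\in\{0,1\},\ \operatorname{Re}z\ge1).
$$

For $\gamma'$ near $\gamma$, put $\Delta=\theta'-\theta$ and $\eta=|\delta'-\delta|+|\beta'-\beta|$, and define
$$
\frac{\alpha(z;\gamma')}{\alpha(z;\gamma)}=1+\sum_{k\ge1}c_kz^k,\qquad \sigma_m^2=\sum_{k=1}^mc_k^2 .
$$

**Lemma 2.** *There are $c_0,m_0>0$ such that, if $m\ge m_0$ and $\eta\log m+m|\Delta|\le c_0$, then*
$$
|c_k|\le C(\eta/k+|\Delta|)\quad(k\le m),\qquad \sigma_m\ge c\sqrt m\,|\Delta|-Ce^{-cm}.
$$

Thus an error in the pole cannot be hidden by errors in the other parameters.

### 2.2 The Contribution of the Unobserved Past

The computable residuals are $e_t(\gamma')=\sum_{k=0}^{t-1}\alpha_k(\gamma')X_{t-k}$. At the true value,
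$$
e_t(\gamma)=\varepsilon_t-p_t,\qquad p_t=\sum_{s\ge0}\alpha_{t+s}X_{-s}.
$$
Let $z_t=2t/N-3/2$, so that $|z_t|\le1/2$ for $N/2<t\le N$.

**Lemma 3.** *We have $\|p_t\|\le Ct^{-1/2}$. There are complex random variables $B_j$, functions of $(\varepsilon_s)_{s\le0}$, such that $\|B_j\|\le CN^{-1/2}$ and*
$$
\Big\|p_t-\operatorname{Re}\Big\{e^{i\theta t}\sum_{j\ge0}B_jz_t^j\Big\}\Big\|\le Ce^{-\rho N/2}\qquad(N/2<t\le N).
$$

### 2.3 A Small-Ball Property

**Lemma 4.** *There is $c>0$, depending only on $\mu$, with the following property. For any density $g$ and any reals $x,c_1,\dots,c_m$, with $\sigma^2=\sum c_k^2$,*
$$
P\Big\{h_g\Big(x+\sum_kc_k\varepsilon_k\Big)\ge c\,\bar h_g(\sigma)\Big\}\ge c .
$$

## 3 Asymptotic Properties of the Likelihood and Estimators

### 3.1 The Demodulated Residual Likelihood

Choose an integer $d$, a number $s\ge0$ and a finite set $\mathcal G$ of densities. Generate independent $\zeta_t\sim\mathcal N(0,s^2)$, independently of the data. For $b\in\mathbb C^{2d}$ and $g'\in\mathcal G$ put
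$$
u_t(\gamma',b)=e_t(\gamma')+\operatorname{Re}\Big\{e^{i\theta't}\sum_{j<2d}b_jz_t^j\Big\}+\zeta_t,
$$
$$
\ell(\gamma',b,g')=\sum_{N/2<t\le N}\log g'\{u_t(\gamma',b)\}.
$$
We maximize $\ell$ over $g'\in\mathcal G$ and the following finite grid.

- The value $\theta'$ is a multiple of $4^{-d}/N$, the coordinates of $(\delta',\beta')$ are multiples of $4^{-d}/\sqrt N$, and $|\gamma'-\tilde\gamma|_N\le d$.
- The real and imaginary parts of each $b_j$ are multiples of $4^{-d}/\sqrt N$, of modulus at most $e^d/\sqrt N$.

Let $\hat\xi=\hat\theta/(2\pi)$ be the pole of a maximizer.

**Theorem 1 (Error of the Likelihood Estimator).** *Suppose that $\varepsilon_t+\zeta_t$ has a density $g$. There are constants $c,C,d_0,N_0$, depending only on $\mu$ and $\gamma$, such that for $N\ge N_0$ and $d_0\le d\le N^{1/3}$,*
$$
|\hat\xi-\xi|\le\frac{Cd}{\sqrt N}\left[\omega_g\Big\{\frac{C(d^2+\log|\mathcal G|)}N\Big\}+e^{-cN/d^2}\right]
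$$
*outside an event of probability at most*
$$
P(|\tilde\gamma-\gamma|_N>d/2)+Ce^{-d}+CN\Big\{\min_{g'\in\mathcal G}H^2(g',g)+\bar h_g(4^{-d}N^{-1/2})^2\Big\}.
$$

*Proof.* See Appendix A.2.

**Note I.** The polynomial is the envelope of the past after demodulation at the candidate pole. By Lemma 3, $2d$ coefficients describe it to relative accuracy $4^{-d}$.

**Note II.** The grid has $\exp\{O(d^2)\}$ points. We use it to establish what is statistically attainable, and do not propose it as an algorithm.

### 3.2 The Rate of Convergence

**Theorem 2 (Attainable Rate).** *Let $\mathcal M$ be a class of laws satisfying (M) and (D) with a common exponent $a$. Suppose there are sets of densities $\mathcal G_N$, with $\log|\mathcal G_N|=O(\log^2N)$, such that every member of $\mathcal M$ is within Hellinger distance $1/N$ of $\mathcal G_N$. Take $s=0$, $d=\lceil a^{-1}\log N\rceil$ and $\mathcal G=\mathcal G_N$. Then for every $\mu\in\mathcal M$ and every $\gamma$ there is $C$ such that*
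$$
P\Big\{|\hat\xi-\xi|\le R\Big(\frac N{C\log^2N}\Big)\Big\}\longrightarrow1 .
$$

*Proof.* See Appendix A.3.

A known law is the case in which $\mathcal M$ has one member.

**Theorem 3 (Lower Bound).** *Assume (D). Fix $\delta$, $\beta$ and a compact interval $\Xi\subset(0,1/2)$. There are $c,C>0$ such that, for every sequence of estimators $\check\xi_N$ and every Borel set $E\subset\Xi$ of positive measure,*
$$
\liminf_{N\to\infty}\frac1{|E|}\int_EP_\xi\Big\{|\check\xi_N-\xi|\ge c\,R(CN)\,\Lambda(CN)^{1/2}\Big\}\,d\xi\ge\frac14 .
$$
*The estimators may be randomized, and may depend on $\mu$, $\delta$ and $\beta$.*

*Proof.* See Appendix A.4.

**Note III.** Theorem 2 holds at each parameter value. Theorem 3 is a local minimax bound, and it also excludes superefficiency on any set of positive measure. The two results are therefore directly comparable.

**Note IV.** The factor $\Lambda^{1/2}$ comes from the unobserved past. A nearly undetectable change in the past can cancel a $\Lambda$-dimensional smooth part of the signal left in the residuals by a change of pole.

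### 3.3 The Role of the Fisher Information

**Theorem 4 (When $N$-Consistency is Optimal).** *Let $\mu$ be known.*

*(a) If $J(\mu)<\infty$, no estimator has error $o_p(1/N)$ on a set of poles of positive measure.*

*(b) If $J(\mu)=\infty$, there is an estimator with $N(\hat\xi-\xi)\to0$ in probability at every $\gamma$.*

**Theorem 5 (Innovations with an Atom).** *Suppose that $\mu$ is known and has an atom. There is an estimator such that, for every $\gamma$ and some $c>0$,*
$$
P\{|\hat\xi-\xi|\le\exp(-cN^{1/3})\}\to1 .
$$

*Proofs.* See Appendix A.3.

## 4 Examples

Consider centred gamma innovations with shape $a$. Near the endpoint the density behaves like $x^{a-1}$. Hence, as $u\to0$, $h(u)^2$ is of order $|u|^a$ for $a<2$, $u^2\log(1/|u|)$ for $a=2$, and $u^2$ for $a>2$. A uniform density has $h(u)^2\asymp|u|$. The table gives the resulting orders of error for known $\mu$.

| Innovations | Lower bound | Attained |
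|---|---|---|
| $J(\mu)<\infty$, e.g. Gaussian or Laplace | $N^{-1}$ | $N^{-1}$ |
| Gamma, shape $2$ | $N^{-1}(\log N)^{-1/2}(\log\log N)^{1/2}$ | $N^{-1}(\log N)^{-1/2}(\log\log N)^{2}$ |
| Uniform or exponential | $N^{-3/2}(\log N)^{1/2}$ | $N^{-3/2}(\log N)^{3}$ |
| Gamma, shape $a<2$ | $N^{-1/2-1/a}(\log N)^{1/2}$ | $N^{-1/2-1/a}(\log N)^{1+2/a}$ |
| Gaussian shocks occurring with probability $p\in(0,1)$ | none proved | $\exp(-cN^{1/3})$ |

The first upper bound is (1). The second is Theorem 1 with $s=0$, $\mathcal G=\{f\}$ and $d=\lceil\log\log N\rceil$. The others follow from Theorems 2 and 5. When $a<1$, the frequency of the stochastic cycle is determined at a faster rate than that of a sinusoid in Gaussian noise.

The gamma shape and scale need not be known, provided they lie in a known compact set. With the endpoint fixed, the family is a regular exponential family, and shifts of the endpoint are controlled by (D). The Hellinger distance is therefore Hölder continuous in the parameters. A grid with $\log|\mathcal G_N|=O(\log N)$ then meets the condition of Theorem 2.

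## 5 Discussion

For a known innovation law, the Fourier spacing is the optimal order of accuracy exactly when that law has finite Fisher information. Otherwise the series contains finer information about its frequency. Shocks that are one-sided, bounded or intermittent are natural sources of it.

Several questions remain. We have shown that a logarithmic factor is necessary in the polynomial regime, but have not determined its power. We have no lower bound for laws with atoms. Theorem 2 does not cover a completely unspecified innovation law. Finally, a practical version of the estimator has yet to be developed.

## A Appendix: Proofs

### A.1 Properties of the Filter and the Residuals

**Proof of Lemma 1.** Choose $\rho$ so that $\Phi$ has no zero or pole in $|z|\le e^{2\rho}$. In Cauchy's formula for the $k$th coefficient of $\alpha^{\pm1}$, expand the contour to the circle $|z|=e^\rho$ together with both banks of the cuts $\{e^{y\pm i\theta}:0\le y\le\rho\}$. The branch points are integrable. The two cuts make conjugate contributions, whose sum has the stated form with
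$$
W_\pm(y,\theta)=\mp\frac{2\sin\pi\delta}{\pi}\Big\{\frac{e^y-1}{y}\,(1-e^{y-2i\theta})\Big\}^{\pm\delta}\Phi(e^{y-i\theta})^{\pm1}.
$$
The circle contributes $r_k^\pm$. There the integrand and its $\theta$-derivative are $O(e^{-\rho k})$, apart from two jumps of that size which move with $\theta$ at unit speed. ∎

**Proof of Lemma 2.** Let $l_k$ be the coefficients of $\log\{\alpha(z;\gamma')/\alpha(z;\gamma)\}$, and put $\bar\theta=(\theta+\theta')/2$. Since $\log(1-2z\cos\theta+z^2)=-2\sum_k z^k\cos(k\theta)/k$,
$$
l_k=l_k^0+O(\eta e^{-\rho k}),\qquad l_k^0=P_k\cos k\bar\theta+Q_k\sin k\bar\theta,
$$
where
$$
P_k=-\frac{2(\delta'-\delta)\cos(k\Delta/2)}k,\qquad Q_k=\frac{2(\delta+\delta')\sin(k\Delta/2)}k .
$$
Thus $|l_k|\le C(\eta/k+|\Delta|)$. For small $c_0$ it follows that
$$
\sum_{k\le m}|c_k|\le\exp\Big(\sum_{k\le m}|l_k|\Big)-1\le\frac12 .
$$
The identity $kc_k=kl_k+\sum_{1\le j<k}jl_jc_{k-j}$ now gives the first claim.

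Expanding the logarithm modulo $z^{m+1}$ and using Young's inequality gives $(\sum_{k\le m}l_k^2)^{1/2}\le2\sigma_m$. For $m/2\le k<m$, the vector $(P_{k+1},Q_{k+1})$ differs from $(P_k,Q_k)$ by a relative error $O(1/m)$. The matrix with rows $(\cos j\bar\theta,\sin j\bar\theta)$, $j=k,k+1$, has determinant $\sin\bar\theta$. Hence, for $m\ge m_0$,
$$
(l_k^0)^2+(l_{k+1}^0)^2\ge c(P_k^2+Q_k^2)\ge c\Delta^2 .
$$
Summing over these $k$ proves the second claim. ∎

**Proof of Lemma 3.** Put $B(z)=\sum_{s\ge0}G_+(z+s)e^{i\theta s}X_{-s}$, which is almost surely analytic for $\operatorname{Re}z>0$. By Lemma 1, $p_t$ equals $\operatorname{Re}\{e^{i\theta t}B(t)\}$ up to a term of norm $O(e^{-\rho t})$. For $n=\operatorname{Re}z\ge1$, direct summation and summation by parts give
$$
\Big|\sum_{s\ge0}G_+(z+s)e^{is(\theta-\lambda)}\Big|\le C\min\{n^{-\delta},\ n^{-1-\delta}|\lambda-\theta|^{-1}\},
$$
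with distances taken modulo $2\pi$. The spectral density of $X$ is at most $C(|\lambda-\theta|^{-2\delta}+|\lambda+\theta|^{-2\delta})$. Integrating gives $\|B(z)\|^2\le C/n$.

Let $B_j$ be the Taylor coefficients of $z\mapsto B(3N/4+Nz/2)$. Cauchy's formula on $|z|=1$ gives $\|B_j\|\le CN^{-1/2}$. ∎

**Proof of Lemma 4.** We may assume $\sigma>0$. By Plancherel's theorem, $h_g(u)^2=\int(1-\cos uy)\,\varpi(dy)$ for a probability measure $\varpi$. Since $\mu$ has an absolutely continuous component, its characteristic function satisfies $|\chi(y)|^2\le\exp\{-c\min(y^2,1)\}$.

Let $Y=\sum c_k\varepsilon_k$, and let $Y'$ be an independent copy. Then
$$
\mathrm E\,h_g(Y-Y')^2=\int\Big\{1-\prod_k|\chi(c_ky)|^2\Big\}\varpi(dy)\ge c\int\min(\sigma^2y^2,1)\,\varpi(dy)\ge c\,\bar h_g(\sigma)^2 .
$$
By (2) and the fourth moment, $\mathrm E\,h_g(Y-Y')^4\le C\bar h_g(\sigma)^4$. The Paley–Zygmund inequality gives $P\{h_g(Y-Y')\ge c\bar h_g(\sigma)\}\ge c$. Finally, $h_g(Y-Y')\le h_g(x+Y)+h_g(x+Y')$. ∎

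### A.2 The Error of the Likelihood Estimator

Let $\mathcal F_t$ be generated by the $\varepsilon$'s and $\zeta$'s up to time $t$, and put $\varepsilon_t^+=\varepsilon_t+\zeta_t$. Let $\Theta$ be the grid of pairs $(\gamma',b)$ with the restriction $|\gamma'-\tilde\gamma|_N\le d$ replaced by $|\gamma'-\gamma|_N\le2d$. This set is non-random, and $\log|\Theta|\le Cd^2$. It contains the search grid when $|\tilde\gamma-\gamma|_N\le d/2$.

Since $e_t(\gamma')=e_t(\gamma)+\sum_{k=1}^{t-1}c_ke_{t-k}(\gamma)$, we have $u_t(\gamma',b)=\varepsilon_t^++v_t$, where
$$
v_t=\sum_{k=1}^{t-1}c_k(\varepsilon_{t-k}-p_{t-k})+\operatorname{Re}\Big\{e^{i\theta't}\sum_{j<2d}b_jz_t^j\Big\}-p_t . \tag{A-1}
$$
This is $\mathcal F_{t-1}$-measurable. With sums and products over $N/2<t\le N$, define
$$
L=\prod_t\frac{g'(\varepsilon_t^++v_t)}{g(\varepsilon_t^+)},\qquad H_t=H\{g'(\cdot+v_t),g\}.
$$
Maximizing $\ell$ is equivalent to maximizing $L$.

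**A candidate with large likelihood.** Let $g'$ be the element of $\mathcal G$ nearest to $g$. Round $\gamma$ and $B_0,\dots,B_{2d-1}$ to their lattices. The rounded $B_j$ are within the permitted range except with probability $Cde^{-2d}\le Ce^{-d}$. The rounded $\gamma$ is searched whenever $|\tilde\gamma-\gamma|_N\le d/2$.

Put $r=4^{-d}N^{-1/2}$. For $d\ge d_0$, Lemma 2 applies with $m=N$ and gives $|c_k|\le Cr(k^{-1}+N^{-1/2})$. By Lemma 3, the first sum in (A-1) has norm at most
$$
C\Big(\sum_{k<t}c_k^2\Big)^{1/2}+C\sum_{k<t}|c_k|(t-k)^{-1/2}\le Cr .
$$
Truncating the series in Lemma 3, rounding its coefficients and replacing $\theta$ by $\theta'$ each cost at most $Cr$. Thus $\|v_t\|\le Cr$, and (2) gives
$$
A:=\sum_t\mathrm EH_t^2\le CN\{H^2(g',g)+\bar h_g(r)^2\}.
$$

Let $1+y_t$ be the square root of the $t$th factor of $L$. Then
$$
\mathrm E(y_t\mid\mathcal F_{t-1})=-H_t^2,\qquad \mathrm E(y_t^2\mid\mathcal F_{t-1})\le2H_t^2 .
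$$
By the inequalities of Markov and Chebyshev, each of $\sum y_t^2$, $\sum H_t^2$ and $|\sum(y_t+H_t^2)|$ is at most $1/4$, except with probability $CA$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, this candidate then has $\log L\ge-2$.

**A bound for all candidates.** For a fixed element of $\Theta\times\mathcal G$, successive conditioning gives $\mathrm E\{L^{1/2}\exp(\sum H_t^2)\}\le1$. Except with probability $e^{-d}$, all elements therefore satisfy
$$
\tfrac12\log L+\sum_tH_t^2\le\log(|\Theta||\mathcal G|)+d .
$$
On these events the maximizer satisfies
$$
\sum_tH_t^2\le C(d^2+\log|\mathcal G|). \tag{A-2}
$$

**Separation.** Let $q=C_1d^2$ and $m=\lfloor N/q\rfloor$, with $C_1$ large. The triangle inequality gives
$$
h_g(v_t-v_{t-m})\le H_t+H_{t-m}, \tag{A-3}
$$
whose left side does not involve $g'$.

Fix an element of $\Theta$. By (A-1), $v_t-v_{t-m}$ is the sum of $\sum_{k\le m}c_k\varepsilon_{t-k}$ and an $\mathcal F_{t-m-1}$-measurable variable. The event
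$$
E_t=\{h_g(v_t-v_{t-m})\ge c\,\bar h_g(\sigma_m)\}
$$
belongs to $\mathcal F_{t-1}$, and $P(E_t\mid\mathcal F_{t-m-1})\ge c$ by Lemma 4.

Divide the times $N/2+m<t\le N$ into $m$ progressions of step $m$. Each has at least $q/4$ terms. By Azuma's inequality, a fixed positive fraction of the events in a given progression occur, except with probability $e^{-cq}$. By Markov's inequality, this holds for at least half of the progressions, except with probability $2e^{-cq}$.

Choose $C_1$ so that $2|\Theta|e^{-cq}\le e^{-d}$. Except with probability $e^{-d}$, (A-3) then gives
$$
\sum_tH_t^2\ge cN\bar h_g(\sigma_m)^2
$$
for all candidates. By (A-2), the maximizer has $\sigma_m\le\omega_g\{C(d^2+\log|\mathcal G|)/N\}$.

Throughout $\Theta$,
$$
\eta\log m+m|\Delta|\le CN^{-1/6}\log N+2/C_1\le c_0
$$
once $C_1$ and $N_0$ are large. The lower bound on $\sigma_m$ in Lemma 2 completes the proof of Theorem 1. ∎

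### A.3 Rates of Convergence

**Proof of Theorem 2.** We have $N\bar h(4^{-d}N^{-1/2})^2\le CN^{1-\log4}\to0$. Together with (1) and the assumption on $\mathcal G_N$, this shows that the exceptional probability in Theorem 1 tends to zero. By (D), $\omega(t)\ge(t/C)^{1/a}$, so the term $e^{-cN/d^2}$ is negligible. Constant factors are absorbed using $R(n/k)\ge\sqrt k\,R(n)$ for $k\ge1$. ∎

Below we use the fact that, for a density $g$ with finite information $J$,
$$
h_g(u)^2\le Ju^2/8,\qquad h_g(u)^2\sim Ju^2/8\quad(u\to0). \tag{A-4}
$$
Both statements follow because $\sqrt g$ has an $L^2$ derivative of squared norm $J/4$.

**Proof of Theorem 4.** If $J(\mu)<\infty$, the density is continuous. By (A-4), condition (D) holds and $R(n)\ge c/n$. Part (a) follows from Theorem 3 and dominated convergence.

For (b), let $g_s$ be the density of $\varepsilon_t+\zeta_t$ for $s>0$, and let $J_s\le s^{-2}$ be its information. Fisher information is lower semicontinuous under weak convergence (Huber, 1981, Section 4.4), so $J_s\to\infty$ as $s\to0$. By (A-4) there is $t_0(s)>0$ such that $\omega_{g_s}(t)\le3\sqrt{t/J_s}$ for $t\le t_0(s)$.

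Take $\mathcal G=\{g_s\}$ and $d=\lceil\log J_s\rceil$. Let $s=s_N\to0$ so slowly that eventually $d\le\log N$ and $d^3/N\le t_0(s)$. This choice depends only on $\mu$. Then $d\to\infty$ and
$$
N\bar h_{g_s}(4^{-d}N^{-1/2})^2\le16^{-d}J_s\to0 .
$$
By Theorem 1, with probability tending to one,
$$
N|\hat\xi-\xi|\le Cd^2J_s^{-1/2}+o(1)\to0 .\qquad∎
$$

**Proof of Theorem 5.** Take $d=\lfloor N^{1/3}\rfloor$, $s=2^{-d}$ and $\mathcal G=\{g_s\}$. Since $16^{-d}J_s\le4^{-d}$, the exceptional probability in Theorem 1 tends to zero.

Let $\mu\{x_0\}=p>0$. The density $g_s$ gives $[x_0-s,x_0+s]$ mass at least $p/2$. After translation by $Ks$, it gives this interval mass at most
$$
P\{|\zeta_t|\ge(K-1)s\}+\mu\{x:0<|x-x_0|\le2Ks\}.
$$
This is below $p/8$ for a large fixed $K$ and small $s$. Hence $h_{g_s}(Ks)\ge c$, and $\omega_{g_s}(Cd^2/N)\le Ks$ for large $N$. Theorem 1 gives the result. ∎

### A.4 The Lower Bound

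We compare the laws of the data under $\theta$ and $\theta_1=\theta+\Delta$, where $x=N\Delta$ is small. The plan is to alter the innovations so that the filter with pole $\theta_1$ reproduces the data generated under $\theta$, and then to bound the cost of the alteration.

Suppose $N^{-1/a}\le x\le x_0$, where $x_0$ is a small constant. Let $C_0\ge2$ be an absolute constant such that every complex polynomial $Q$ of degree less than $k$ has coefficients satisfying
$$
\sum_j|Q_j|^2\le C_0^k\int_{1/2}^1|Q|^2 . \tag{A-5}
$$
Such a constant exists by expansion in Legendre polynomials.

Put $\nu=\min\{(1-2\delta)/8,\ a/5\}$, fix an integer $K\ge4$ with $K^\nu\ge C_0^3$, and let $c_1=\nu/\log(4KC_0)$. Define
$$
S=KN,\qquad k=\Big\lceil\frac{3\log(1/x)}{\log K}\Big\rceil,\qquad d=\lfloor c_1\log(1/x)\rfloor,\qquad r=\frac{x}{\sqrt{Nd}} .
$$
For small $x_0$ we have $1\le d<k\le C\log N$, and
$$
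K^{-k}\le x^3,\qquad C_0^k\le C_0x^{-\nu}\le C_0N^{1/5},\qquad(4KC_0)^d\le x^{-\nu}. \tag{A-6}
$$

**Proposition 1.** *Uniformly in $\xi\in\Xi$ and $x\in[N^{-1/a},x_0]$,*
$$
\mathrm{TV}(P_\theta,P_{\theta_1})\le C\{N\bar h(r)^2+x^{c}\}^{1/3}+o(1).
$$

The proof occupies A.4.1 to A.4.3.

#### A.4.1 The Effect of Moving the Pole

Let $\Psi_0$ and $\Psi_1$ be the linear maps from $(\varepsilon_s)_{s\le N}$ to $(X_1,\dots,X_N)$ under $\theta$ and $\theta_1$. Let $T$ be the $N\times N$ lower triangular Toeplitz matrix of the $\alpha_j$ at $\theta_1$. It is the inverse of the block of $\Psi_1$ acting on $\varepsilon_1,\dots,\varepsilon_N$, and its operator norm is bounded. Put $M=T(\Psi_0-\Psi_1)$. For a complex sequence $y$ put
$$
\mathcal Dy=T\big(\operatorname{Re}\{e^{i\theta_1t}y(t)\}\big)_{1\le t\le N}.
$$

Suppose that $\|y(t)\|\le B$ and $\|y(t+n)-y(t)\|\le B(n/n_0)^{\delta+1/2}$ on $\{1,\dots,N\}$, where $1\le n_0\le N$. Then
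$$
\mathrm E|\mathcal Dy|^2\le CB^2Nn_0^{-2\delta}. \tag{A-7}
$$
To see this, extend $y$ by zero. The transfer function of $\alpha$ is at most $C|\lambda-\theta_1|^\delta$ in modulus, and $|\lambda|^{2\delta}\le C\sum_{n\ge1} n^{-1-2\delta}|e^{in\lambda}-1|^2$ for $|\lambda|\le\pi$. Parseval's identity gives
$$
|\mathcal Dy|^2\le C\sum_{n\ge1}n^{-1-2\delta}\sum_t|y(t+n)-y(t)|^2 .
$$
The inner sum has mean at most $CB^2[N\min\{1,(n/n_0)^{1+2\delta}\}+\min(n,N)]$, which yields (A-7).

Let $\mathcal V$ be the real space of vectors $\mathcal DQ(\cdot/N)$, where $Q$ is a complex polynomial of degree at most $d$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $M_s$ be the column of $M$ that multiplies $\varepsilon_s$. We claim that
$$
\mathrm E|M\varepsilon|^2\le Cx^{1-2\delta},\qquad \mathrm E|(I-\Pi)M\varepsilon|^2\le\frac{Cx^2}d,\qquad |M_s|^2\le CN\Delta^2, \tag{A-8}
$$
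the last bound holding for $1\le s\le N$ and for $-2S<s\le-S$.

Define $D(j)=e^{-i\Delta j}G_-(j,\theta)-G_-(j,\theta_1)$ for $j\ge1$, and $D(j)=0$ otherwise. Lemma 1 gives, for $j\ge1$,
$$
|D(j)|\le Cj^{\delta-1}\min(1,\Delta j),\qquad |D(j+1)-D(j)|\le C\Delta j^{\delta-1}.
$$
It also shows that $M\varepsilon=\mathcal DZ$ up to a vector of mean square $O(N\Delta^2)$, where
$$
Z(t)=\sum_se^{-i\theta_1s}D(t-s)\varepsilon_s .
$$
Summing squares gives
$$
\|Z(t)\|\le C\Delta^{1/2-\delta},\qquad\|Z(t+n)-Z(t)\|\le C\Delta n^{\delta+1/2}.
$$
The first claim in (A-8) follows from (A-7) with $n_0=N$.

For the second, interpolate $Z$ linearly and extend it by constants outside $[1,N]$. Substitute $t=N(1/2+\cos\phi)$, and take the Fejér mean of degree $d$ in $\phi$. This is a polynomial $Q(t/N)$ of degree at most $d$. The Fejér kernel is positive, the Hölder exponent $\delta+1/2$ is less than one, and the substitution is bi-Lipschitz over $0\le t/N\le1$. Hence
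$$
\|Z(t)-Q(t/N)\|\le C\Delta(N/d)^{\delta+1/2},
$$
and the increments of $Q(\cdot/N)$ obey the same bound as those of $Z$. Apply (A-7) to $Z-Q(\cdot/N)$ with $n_0=N/d$.

For $s\ge1$, the column $M_s$ has entries $c_{t-s}$ for $t>s$ and zero otherwise, so Lemma 2 gives the third claim. For $-2S<s\le-S$, apply (A-7) to $D(t-s)$ with $B=C\Delta N^\delta$ and $n_0=N$. The remainder from Lemma 1 is $O(\Delta)$.

#### A.4.2 Imitating $\mathcal V$ with the Remote Past

By (D), $f$ is bounded below on an interval of some length $4\kappa_0$. Let $U$ be uniform on the middle half of that interval. Let $V$ be independent of $U$, centred, supported in $[-1,1]$, and of finite Fisher information. Put $\kappa=\kappa_0/\sqrt d$. The law of $U+\kappa V$ is then a mixture component of $\mu$, with a weight $p>0$ that does not depend on $d$.

We may therefore label each index in $-2S<s\le-S$ independently with probability $p$, and write $\varepsilon_s=U_s+\kappa V_s$ at the labelled indices. Call the set of these indices $\mathcal L$.

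**Lemma 5.** *There is an event $\mathcal E$, determined by $\mathcal L$ and of probability $1-o(1)$, on which the following holds. There is a linear map $y\mapsto w(y)$, from $\mathbb R^N$ to sequences supported on $\mathcal L$, with $|w(y)|\le Cx^{-2\nu}|y|$. The operator $\Pi'y=T\Psi_1w(y)$ has rank at most $2d+2$, and $|\Pi'y-\Pi y|\le Cx^2|y|$.*

*Proof.* For a polynomial $Q$ of degree at most $d$, summation by parts gives
$$
\sum_{t=1}^N[\operatorname{Re}\{e^{i\theta_1t}Q(t/N)\}]^2=\frac N2\int_0^1|Q|^2+O\Big(d\sum_j|Q_j|^2\Big).
$$
The operator norm of $T^{-1}$ is at most $\sum_{j<N}|\psi_j|\le CN^\delta$. By (A-5) and (A-6), there is thus a unique $Q$ with $\mathcal DQ(\cdot/N)=\Pi y$, and
$$
\Big(\sum_j|Q_j|^2\Big)^{1/2}\le CC_0^dN^{\delta-1/2}|y| . \tag{A-9}
$$

Put $F_j=(-1)^jW_-(0,\theta_1)\Gamma(j+1-\delta)/j!$, so that $c/(j+1)\le|F_j|\le C$. For $S\le n<2S$, the integral in Lemma 1 gives
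$$
\frac{G_-^{(j)}(n,\theta_1)}{j!}=F_jS^{\delta-1-j}\varphi_j(n),\qquad \varphi_j(n)=\Big(\frac Sn\Big)^{j+1-\delta}+O\Big(\frac{j+1}S\Big),
$$
with $|\varphi_j(n)|\le C$ for all $j$. For $w$ supported on $\mathcal L$, define
$$
m_j=S^{-1/2}\sum_nw_{-n}e^{i\theta_1n}\varphi_j(n).
$$
Then $|m_j|\le C|w|$, and Taylor expansion gives
$$
(\Psi_1w)_t=\operatorname{Re}\Big\{e^{i\theta_1t}S^{\delta-1/2}\sum_{j\ge0}F_jK^{-j}m_j(t/N)^j\Big\}+O(e^{-\rho S}|w|). \tag{A-10}
$$

Consider the $2k$ real functionals $\operatorname{Re}m_j$ and $\operatorname{Im}m_j$, $j<k$. The mean of their Gram matrix is block diagonal up to $O(k/S)$ in each entry, with two blocks equal to
$$
\Big(\frac p2\int_1^2u^{2\delta-2-i-j}\,du\Big)_{i,j<k}.
$$
Each entry has variance $O(1/S)$. By (A-5), applied in the variable $1/u$, the least eigenvalue of the blocks is at least $pC_0^{-k}/2\ge cN^{-1/5}$. So, with probability $1-o(1)$, the Gram matrix has least eigenvalue at least $pC_0^{-k}/4$. This is the event $\mathcal E$.

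On $\mathcal E$, let $w(y)$ be the solution of least norm to
$$
m_j=Q_jK^jS^{1/2-\delta}/F_j\quad(j\le d),\qquad m_j=0\quad(d<j<k).
$$
By (A-9) and (A-6),
$$
|w(y)|\le CC_0^{k/2}(4KC_0)^d|y|\le Cx^{-2\nu}|y| .
$$
After multiplication by $T$, the terms $j<k$ of (A-10) give exactly $\Pi y$. By (A-7) with $n_0=N$, the rest has norm at most $Ckx^3|w|\le Cx^2|y|$. Finally, $w(y)$ depends only on $\Pi y$, which bounds the rank. ∎

#### A.4.3 The Change of Innovations and its Cost

We would like to cancel $\Pi M\varepsilon$ using $w$. However, this vector depends on all the innovations, which prevents a sequential comparison. We therefore first condition on approximate values of the innovations.

With independent standard normal variables $\zeta_s$, define
$$
\tilde\varepsilon_s=\begin{cases}\varepsilon_s+\kappa\zeta_s,&1\le s\le N,\\ U_s,&s\in\mathcal L,\\ \varepsilon_s,&\text{otherwise.}\end{cases}
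$$
Let $\mathcal R$ be generated by $\mathcal L$ and $\tilde\varepsilon$. Given $\mathcal R$, the variables $\varepsilon_s$ with $s\in\mathcal L\cup\{1,\dots,N\}$ are independent and have densities, and the others are fixed.

On $\mathcal E$, put
$$
w=w(M\tilde\varepsilon),\qquad v=M\varepsilon-\Pi'M\tilde\varepsilon .
$$
Let $\varepsilon'$ be $\varepsilon$ with $w$ added on $\mathcal L$ and $v$ added on $\{1,\dots,N\}$. Then
$$
\Psi_1\varepsilon'=\Psi_1\varepsilon+\Psi_1w+T^{-1}v=\Psi_0\varepsilon .
$$
Hence $\mathrm{TV}(P_\theta,P_{\theta_1})$ is at most $P(\mathcal E^c)$ plus the mean, over $\mathcal E$, of the total variation distance between the laws of $\varepsilon'$ and $\varepsilon$ given $\mathcal R$. Here $w$ is $\mathcal R$-measurable, and $v_t$ depends only on $\mathcal R$ and on $\varepsilon_s$ for $s<t$. Each successive conditional density is therefore simply translated.

**The sequential bound.** Let two laws $P,Q$ be given by successive conditional densities, whose Hellinger distances at a common history are $H_t$. For $b>0$,
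$$
\mathrm{TV}(P,Q)\le P\Big(\sum H_t^2>b\Big)+2\sqrt{2b}. \tag{A-11}
$$
Indeed, let $Q'$ use the kernels of $Q$ while the running sum, including the current term, is at most $b$, and those of $P$ afterwards. Backward induction shows that $P$ and $Q'$ have affinity at least $1-b$, so $\mathrm{TV}(P,Q')\le\sqrt{2b}$. Also, $Q$ and $Q'$ agree on $\{\sum H_t^2\le b\}$. These two facts give (A-11).

**The size of the shifts.** From now on, expectations include the indicator of $\mathcal E$. Given $\mathcal L$, the entries of $\varepsilon-\tilde\varepsilon$ are independent and centred. By (A-8), $\mathrm E|M(\varepsilon-\tilde\varepsilon)|^2\le C\kappa^2x^2$. Now
$$
v=(I-\Pi)M\varepsilon+\Pi M(\varepsilon-\tilde\varepsilon)+(\Pi-\Pi')M\tilde\varepsilon .
$$
Thus (A-8) and Lemma 5 give
$$
\mathrm E|v|^2\le Cx^2/d=CNr^2,\qquad \mathrm E|w|^2\le Cx^{1-2\delta-4\nu}\le Cx^{1/2-\delta}. \tag{A-12}
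$$

**The cost in the past.** By (A-4), the indices in $\mathcal L$ contribute at most $C|w|^2/\kappa^2$ to $\sum H_t^2$. The mean of this is at most $Cdx^{1/2-\delta}\le Cx^c$.

**The cost in the sample.** For $1\le t\le N$, let $h_t$ and $\bar h_t$ be the moduli of the conditional density of $\varepsilon_t$ given $\tilde\varepsilon_t$. The mean of $h_t(u)^2$ is at most the squared Hellinger distance between the laws of $(\varepsilon_t,\tilde\varepsilon_t)$ and $(\varepsilon_t+u,\tilde\varepsilon_t)$. By the triangle inequality, this is at most $2h(u)^2+u^2/(4\kappa^2)$.

Averaging $h_t(u)\le h_t(u')+h_t(u-u')$ over $0\le u'\le r$, for $0\le u\le r$, gives $\bar h_t(r)^2\le4r^{-1}\int_{-r}^rh_t^2$. Therefore
$$
\mathrm E\,\bar h_t(r)^2\le C\{\bar h(r)^2+r^2/\kappa^2\}. \tag{A-13}
$$

The shift $v_t$ depends slightly on $\tilde\varepsilon_t$. Write
$$
v_t=v_t^\circ+q_t\tilde\varepsilon_t,\qquad q_t=-(\Pi'M_t)_t .
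$$
Given $\mathcal L$, the variable $v_t^\circ$ is independent of the centred variable $\tilde\varepsilon_t$, so $\mathrm E(v_t^\circ)^2\le\mathrm Ev_t^2$. By Lemma 5, the squared Frobenius norm of $\Pi'$ is at most $Cd$. Hence (A-8) gives
$$
\sum_tq_t^2\le CdN\Delta^2=Cd^2r^2 .
$$

By the fourth moment, $\max_{1\le t\le N}|\tilde\varepsilon_t|\le N^{1/3}$ with probability $1-o(1)$. On that event, (2) gives
$$
\sum_th_t(v_t)^2\le3\sum_t\bar h_t(r)^2\Big\{1+\frac{(v_t^\circ)^2}{r^2}+\frac{N^{2/3}q_t^2}{r^2}\Big\}.
$$
By independence, (A-12) and (A-13), the mean of the right side is at most
$$
C\{\bar h(r)^2+r^2/\kappa^2\}(N+N^{2/3}d^2)\le C\{N\bar h(r)^2+x^2\}.
$$
Apply (A-11) given $\mathcal R$, with $P$ the law of $\varepsilon'$ and $b=\{N\bar h(r)^2+x^c\}^{2/3}$. Averaging and using Markov's inequality proves Proposition 1. ∎

#### A.4.4 Proof of Theorem 3

Let $\tau>0$ be a small constant, and put
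$$
n=N/\tau,\qquad y=\sqrt N\,\omega(\tau/N)=\sqrt\tau\,nR(n).
$$
By (2), $\bar h(r)\ge cr$ for $r\le1$. Hence $nR(n)\le C$ and $y\le C\sqrt\tau$ for large $N$. By (D), $y\ge N^{-1/a}$ for large $N$.

Choose
$$
x=\tfrac12\,y\,\{c_1\log(1/y)\}^{1/2}.
$$
For small $\tau$ we have $y\le x\le\sqrt y\le x_0$ and $d\ge c_1\log(1/y)/4$. Thus $r\le\omega(\tau/N)$ and $N\bar h(r)^2\le\tau$. By Proposition 1, $\mathrm{TV}(P_\theta,P_{\theta+x/N})\le1/2$ for small $\tau$ and large $N$, uniformly over $\Xi$.

For small $\tau$ we also have $\log(1/y)\ge\Lambda(n)$. The two poles are therefore separated by
$$
\Delta_N=\frac{x}{2\pi N}\ge c\,R(n)\,\Lambda(n)^{1/2}.
$$
Let $\pi_N(\xi)=P_\xi(|\check\xi_N-\xi|\ge\Delta_N/2)$. The total variation bound gives
$$
\pi_N(\xi)+\pi_N(\xi+\Delta_N)\ge\frac12 .
$$
Integrate over $E\cap(E-\Delta_N)$, whose measure tends to $|E|$. This gives $\liminf\int_E\pi_N\ge|E|/4$, as required. ∎
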